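# A Short Convergence Proof for the Zeroth-Order Proximal Algorithm, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Wang, Ou and Lu that ZoPro, a zeroth-order method for consensus optimization, converges linearly in expectation to a neighborhood of the optimum. We give a short proof of such convergence under weaker hypotheses, using one change of the multiplier and one completed square. The theorem cannot be kept exactly as printed: two quadratic examples refute its one-step inequality and its explicit constants. We prove the one-step inequality with an additional summable term, which vanishes under a corrected parameter condition. The asymptotic error bound and linear convergence to a neighborhood follow, with corrected constants, whether or not that condition holds.

## I. INTRODUCTION

In consensus optimization, the nodes of a network minimize the sum of their private objectives by exchanging information with their neighbors. For smooth and strongly convex objectives, many primal-dual methods do so at a linear rate.

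Among first-order methods, EXTRA [2] is a standard example. The shortest analysis of this family known to us is due to Alghunaim and Sayed [3]. It treats exact gradients and constant scalar stepsizes, so it does not cover a preconditioner that changes at every iteration.

Second-order methods such as ESOM [4] and SoPro [5] do use such preconditioners. St-SoPro [6] extends SoPro to sampled derivatives. ZoPro [1] goes further, estimating both derivatives from function values and letting each node run an Armijo search. The proofs in [1] and [6] follow [5]: they bound the decrease of a weighted primal-dual distance from below, and then bound the distance itself from above. The proof in [1] uses five auxiliary parameters and a separate subsequence argument for the line search.

In this paper, we simplify and correct that analysis. Except on a reading that makes it vacuous, **[1, Theorem 1] is false as printed**, so we do not prove it verbatim. Under its hypotheses and in its norm, we prove linear convergence to a neighborhood and an asymptotic bound of the stated form. Its one-step inequality holds with an extra term, and we show that this term cannot be dropped.

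We keep the distance and the two-bound plan of [5], [6], and simplify the argument in three ways.

1. A shifted multiplier gives the decrease in one expansion and the dual error bound by the triangle inequality.
2. An averaged Hessian merges the gradient and preconditioner cross terms into one square. This removes cocoercivity and the splitting of the gradient term. One auxiliary parameter remains, and it may be set to $1/2$.
3. Strong convexity and the Armijo condition give square-summable steps directly, which replaces the subsequence argument.

These devices are individually known. The shift appears in [3, Lemma 3], where it relates two algorithms. Averaged Hessians are classical [7], and summable error terms are standard in quasi-Fejér analysis [8]. Our oracle estimate is a moment computation in the style of [9]. No result of these works is used in our proofs.

Sections II and III recall the problem and the algorithm. Section IV states the results, Section V gives the counterexamples, and Section VI concludes. The proofs are in the Appendix.

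**Notations and definitions:** $\|\cdot\|$ is the Euclidean or spectral norm, and $I$ is an identity matrix. For symmetric $A$, we write $\|x\|_A^2=x^TAx$, and $\lambda_{\min}(A)$ is its smallest eigenvalue. A subscript $i$ selects the block belonging to node $i$.

## II. PROBLEM FORMULATION

Consider a connected undirected graph with $N\ge2$ nodes and a Laplacian $P$ with positive edge weights. Let $W=P\otimes I_d$, and let $\lambda_W$ be its smallest nonzero eigenvalue. The problem is

$$
\min_{\mathbf x\in\mathbb R^{Nd}}\ f(\mathbf x)=\sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad W^{1/2}\mathbf x=0. \tag{1}
$$

**Assumption 1.** Every $f_i$ is of class $C^2$, with $m_iI\preceq\nabla^2f_i\preceq M_iI$ and $m_i>0$.

Fix $0<m\le\min_i m_i$ and $M\ge\max_iM_i$. Put $\Lambda_m=\operatorname{diag}(m_i)\otimes I_d$ and $\Lambda_M=\operatorname{diag}(M_i)\otimes I_d$. At the solution $\mathbf x^*$ the local gradients sum to zero. Hence there is a unique $\mathbf v^*\in\operatorname{range}W$ with

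$$
\nabla f(\mathbf x^*)+W^{1/2}\mathbf v^*=0. \tag{2}
$$

## III. ALGORITHM REVIEW

### A. Zeroth-order Oracle

Given $\mu>0$ and directions $u_1,\dots,u_b\in\mathbb R^d$, node $i$ forms

$$
\tilde g_i(x)=\frac1b\sum_{j=1}^b\frac{f_i(x+\mu u_j)-f_i(x)}{\mu}\,u_j, \tag{3}
$$

$$
\tilde H_i(x)=\frac1b\sum_{j=1}^b\frac{f_i(x+\mu u_j)+f_i(x-\mu u_j)-2f_i(x)}{2\mu^2}\,u_ju_j^T. \tag{4}
$$

In [1], the directions are independent standard Gaussian vectors, drawn once at initialization. Let $\tilde g^k$ stack the vectors $\tilde g_i(x_i^k)$, and let $\tilde H^k=\operatorname{diag}(\tilde H_i(x_i^k))$. The gradient error is $\mathbf e^k=\tilde g^k-\nabla f(\mathbf x^k)$.

### B. ZoPro Algorithm

Fix $\rho>0$, $c\in(0,1)$ and a symmetric $D=\operatorname{diag}(D_i)$. From a given $\mathbf x^0$ and $\mathbf v^0=0$, ZoPro iterates

$$
\begin{aligned}
\mathbf s^k&=-A^k(\tilde H^k+D)^{-1}\big(\tilde g^k+\rho W\mathbf x^k+W^{1/2}\mathbf v^k\big),\\
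\mathbf x^{k+1}&=\mathbf x^k+\mathbf s^k,\qquad \mathbf v^{k+1}=\mathbf v^k+\rho W^{1/2}\mathbf x^{k+1}.
\end{aligned}\tag{5}
$$

The distributed implementation stores $W^{1/2}\mathbf v^k$. The stepsizes in $A^k=\operatorname{diag}(\alpha_i^k)\otimes I_d$ satisfy the Armijo condition

$$
f_i(x_i^{k+1})\le f_i(x_i^k)+c\,\langle\nabla f_i(x_i^k),s_i^k\rangle. \tag{6}
$$

As in [1], it is a standing hypothesis that such stepsizes exist at every iteration and are at least a constant $\underline\alpha>0$. Let $\overline\alpha\le\infty$ be a constant upper bound on them.

## IV. CONVERGENCE ANALYSIS

We begin with the line search and the oracle. Put $\nu=\frac{cm}{2(1-c)}$.

**Proposition 1.** *Under Assumption 1, the following hold.*

*(i) For every $k$, $\nu\|\mathbf s^k\|^2\le f(\mathbf x^k)-f(\mathbf x^{k+1})$. There is a deterministic bound $K$ on $\|\nabla f(\mathbf x^k)\|$, for example $K^2=2M(f(\mathbf x^0)-\inf f)$. For any such bound,*

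$$
\sum_k\|\mathbf s^k\|^2\le\frac{f(\mathbf x^0)-\inf f}{\nu}\le\Gamma:=\frac{K^2}{2m\nu}.
$$

*(ii) With $S=\frac1b\sum_ju_ju_j^T$, for every $k$,*

$$
\|\mathbf e^k\|\le\varepsilon:=K\|S-I\|+\frac{\mu M\sqrt N}{2b}\sum_j\|u_j\|^3.
$$

*For independent standard Gaussian directions, $(\mathbf E\varepsilon^2)^{1/2}\le\sqrt d\,G_1+G_2$, where*

$$
G_1^2=\frac{2Nd(\mu^2M^2Nd+K^2)}{b},\qquad G_2^2=\frac{\mu^2M^2(Nd+3)^3}{4}.
$$

*Proof.* See Appendix A.

The constants $G_1,G_2$ are those of [1], as is the next assumption.

**Assumption 2.** For a constant $\theta\in(0,1]$ and all $k$, we have $\theta\tilde H^k\preceq\nabla^2f(\mathbf x^k)\preceq(2-\theta)\tilde H^k$.

Together with Assumption 1, this gives

$$
\Lambda_m/(2-\theta)\preceq\tilde H^k\preceq\Lambda_M/\theta. \tag{7}
$$

Assumption 2 cannot hold almost surely for unconditioned Gaussian directions. Indeed, $\|\tilde H_i\|\le\frac{M}{2b}\sum_j\|u_j\|^4$, which is below $m/2$ with positive probability. On that reading, [1, Theorem 1] is vacuous. We therefore allow any law of the estimates under which the hypotheses hold almost surely, and choose $\sigma>0$ and $\sigma_0\in[0,\sigma]$ such that

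$$
\mathbf E\|\mathbf e^k\|^2\le\sigma^2,\qquad \mathbf E\big\|\mathbf E[\mathbf e^k\mid\mathbf x^k]\big\|^2\le\sigma_0^2\qquad\text{for all }k. \tag{8}
$$

By Jensen's inequality, $\sigma_0=\sigma$ is always allowed. This covers both meaningful readings of [1].

- *Conditioned directions.* For a fixed draw, take $\sigma=\varepsilon$. For Gaussian directions conditioned on an event of probability $p>0$, take $\sigma=(\sqrt d\,G_1+G_2)/\sqrt p$.
- *Abstract oracle.* The proof in [1] treats $\tilde g^k$ as having variance at most $G_1^2$ and conditional bias at most $G_2$. For such an oracle, take $\sigma=G_1+G_2$ and $\sigma_0=G_2$.

Following [1], let

$$
R=\frac1{\underline\alpha}\Big(\frac{\Lambda_m+\Lambda_M}2+D\Big),\qquad
\bar\Lambda=\frac1{\underline\alpha}\Big(\frac{\Lambda_M}\theta-\frac{\Lambda_m+\Lambda_M}2\Big),\qquad
L=\frac1{\underline\alpha}\Big\|\frac{\Lambda_M}\theta+D\Big\|.
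$$

With $\mathbf z^k=(\mathbf x^k,\mathbf v^k)$, $\mathbf z^*=(\mathbf x^*,\mathbf v^*)$ and $Q=\operatorname{diag}(\rho R,I)$, put

$$
V_k=\|\mathbf z^k-\mathbf z^*\|_Q^2,\qquad a_k=\mathbf EV_k.
$$

**The printed statement.** Besides Assumptions 1 and 2, [1, Theorem 1] assumes that, for some $\eta>1$,

$$
D\succ\frac{\Lambda_M}{2\eta}+\rho(W+I)+\Big(\frac2\theta-\frac32\Big)\Lambda_M-\frac32\Lambda_m+(\underline\alpha\bar\Lambda)^2. \tag{9}
$$

For all $\beta>1/\underline\alpha$ and all $\gamma$ with $\delta_c:=(\gamma-2m)(\eta-1)-\eta-\beta>0$, it asserts that

$$
a_{k+1}\le(1-\hat\delta)a_k+\hat G, \tag{10a}
$$

$$
\limsup_k a_k\le\hat G/\hat\delta. \tag{10b}
$$

Its formulas for $\hat G$ and $\hat\delta\in(0,1)$ involve two further parameters. Setting both to $1$ gives

$$
\hat G=\rho\Big(\eta+\frac{1-\eta}\gamma\Big)G_2^2+2(G_1^2+G_2^2)+\frac{4\hat\delta(G_1+G_2)^2}{\lambda_W}, \tag{11}
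$$

$$
\hat\delta\ge\min\Big\{\frac14,\ \frac{\rho\delta_c}{\rho\|R\|+4M^2/\lambda_W},\ \frac{\rho\lambda_W\hat\kappa}{4L^2}\Big\}, \tag{12}
$$

where $\hat\kappa=\lambda_{\min}\big(R-\rho(W+I)-\frac{\Lambda_M}{2\eta}-\frac{\bar\Lambda^2}\beta-2\bar\Lambda\big)$.

The proof in [1] multiplies lower bounds by $1-\eta<0$ without reversing them. It also uses a one-sided bound on $(A^k)^{-1}(\tilde H^k+D)-R$ as a norm bound. Section V shows that the statement itself fails.

**The corrected statement.** Fix any $\xi\in[\frac12,1)$, put $m_\xi=(1-\xi)m$, and define

$$
\Delta=\bar\Lambda+(1-\underline\alpha/\overline\alpha)\operatorname{diag}(\|R_i\|)\otimes I_d,\qquad
T=\Delta+\frac{\Lambda_M+\Delta^2\Lambda_m^{-1}}{2\xi},
$$

$$
\kappa=\lambda_{\min}\big(R-\rho(W+I)-T\big),\qquad
\delta_0=\min\Big\{\frac14,\ \frac{\rho m_\xi}{\rho\|R\|+4M^2/\lambda_W}\Big\}.
$$

The number $\kappa$ may have either sign. In place of (9), we need only

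$$
D+\Lambda_m/(2-\theta)\succ0, \tag{13}
$$

which makes $\tilde H^k+D$ and $R$ positive definite. Condition (9) implies (13), because $\Lambda_M\succeq\Lambda_m$ and $\frac2\theta+\frac1{2-\theta}\ge3$.

**Theorem 1.** *Suppose Assumptions 1 and 2 and (13) hold. For $\delta\in(0,\delta_0]$, let*

$$
G=\Big(1+\frac{4\delta}{\lambda_W}\Big)\sigma^2+\frac{\rho\sigma_0^2}{m_\xi},\qquad
\tau=\max\Big\{0,\ \frac{4\delta L^2}{\lambda_W}-\rho\kappa\Big\}.
$$

*Then, for all $k\ge0$,*

$$
a_{k+1}\le(1-\delta)a_k+G+\tau\,\mathbf E\|\mathbf s^k\|^2, \tag{14}
$$

$$
\limsup_k a_k\le G/\delta. \tag{15}
$$

*Moreover, $\mathbf z^k$ converges linearly in expectation to a neighborhood of $\mathbf z^*$:*

$$
a_k\le(1-\delta')^k(a_0+\tau\Gamma)+4r^2+2\ell r, \tag{16}
$$

*where*

$$
r=\sqrt{G/\delta},\qquad \ell=\frac{\tau K}{\nu\sqrt{\rho\lambda_{\min}(R)}},\qquad \delta'=\frac{\delta}{1+\ell/(2r)}.
$$

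*In particular, if $\kappa>0$, the choice $\delta=\min\{\delta_0,\rho\lambda_W\kappa/(4L^2)\}$ gives $\tau=0$, and hence $a_{k+1}\le(1-\delta)a_k+G$.*

*Proof.* See Appendix B.

We first describe what is retained under the unchanged hypotheses of [1]. With the other constants fixed, the neighborhoods in (15) and (16) shrink to zero with $\sigma$. If $\tau>0$, the rate $\delta'$ shrinks as well. For the abstract oracle, $\sigma^2\le2(G_1^2+G_2^2)\le\hat G$. Thus (15) gives (10b) with the printed $\hat G$ and a corrected $\hat\delta$ that does not involve $\mu$ or $b$. The same holds for conditioned Gaussian directions, with a further factor $p/d$ in $\hat\delta$.

By Proposition 1, (14) also has the exact form (10a) with additive constant $G+\tau\Gamma$. Section V-A shows that, under (9) alone, no additive constant that vanishes as $\mu\to0$ and $b\to\infty$ can work.

Next, we compare the condition $\kappa>0$ with that of [1]. For a constant common stepsize, we have $\Delta=\bar\Lambda$. Suppose $\hat\kappa>0$ for some $\eta\in(0,1)$ and $\beta\in(0,2m)$, as the argument of [1] requires once its sign error is repaired. Then $\xi=\max\{\frac12,\eta,\frac\beta{2m}\}$ gives $\kappa\ge\hat\kappa>0$, so the shorter proof loses no such parameter choice. For widely varying stepsizes, $\kappa>0$ may be unattainable, but (14)–(16) still apply.

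## V. COUNTEREXAMPLES

Both examples use two nodes joined by an edge of weight $1$, so $\lambda_W=\|W\|=2$. The nodes have the same objective, the same $D_i$ and the same starting point. Their iterates therefore coincide, and $\mathbf v^k=0$. In both cases $\mathbf z^*=0$. The line search starts at $1$ and halves the stepsize until (6) holds.

### A. Failure of the One-step Inequality for Every Rate

Let $d=2$ and $f_i(x)=\frac12x^T\operatorname{diag}(0.09,0.15)\,x$, with $m_i=0.09$ and $M_i=0.15$. Use the four directions $(\pm\sqrt2,0)$ and $(0,\pm\sqrt2)$ equally often. Then (3) and (4) are exact for every $\mu$. So $\theta=1$, and the example belongs to both readings in Section IV. Take

$$
D=-0.05I,\qquad\rho=0.001,\qquad\eta=25,\qquad c=0.01,\qquad x_i^0=(8,6).
$$

The largest eigenvalue of the right-hand side of (9) is

$$
0.003+0.003+0.075-0.135+0.0009=-0.0531,
$$

so (9) holds.

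A step of size $\alpha$ multiplies the two coordinates by $1-\frac94\alpha$ and $1-\frac32\alpha$. For a scalar quadratic centered at zero, multiplication by $1-t$ satisfies (6) whenever $0\le t\le2(1-c)$. Hence $\alpha=\frac12$ is always acceptable, and the run is defined for all $k$ with $\underline\alpha\ge\frac12$.

The first unit step leads to $x_i^1=(-10,-3)$. It lowers $f_i$ from $5.58$ to $5.175$, whereas (6) asks for a decrease of only $0.2106$. It is therefore accepted. Since $R=0.07\,\underline\alpha^{-1}I$, we obtain

$$
a_1=1.09\,a_0>0.
$$

The run does not depend on $\mu$ or $b$. On the other hand, $\hat G\to0$ as $\mu\to0$ and $b\to\infty$, uniformly in $\hat\delta\in(0,1)$. For small $\mu$ and large $b$, (10a) thus fails at $k=0$ for **every** $\hat\delta\in(0,1)$.

### B. Failure of the Explicit Constants for Gaussian Directions

Let $d=1$, $f_i(x)=x^2/2$, $m=M=1$, $x_i^0=1$, $c\le\frac12$ and $\mu\le\frac12$. Write $h_n=\frac1b\sum_ju_j^n$, and condition the Gaussian directions on the event

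$$
\tfrac12\le h_2\le2,\qquad h_3\le0,\qquad2\le h_4\le4.
$$

Its probability is positive, and it tends to $\frac12$ as $b\to\infty$. Here $\tilde g_i(x)=h_2x+\mu h_3/2$ and $\tilde H_i=h_4/2$, so Assumption 2 holds with $\theta=\frac12$. For $\rho\ge100$, take

$$
D=(5\rho-1)I,\qquad\eta=\beta=2,\qquad\gamma=\rho+6.
$$

Then (9) holds, since $5\rho-1>3\rho+2.25$.

Put $x_\infty=-\mu h_3/(2h_2)$. It lies in $[0,1)$ because $h_3^2\le h_2h_4$. A unit step multiplies $x_i^k-x_\infty$ by $1-t$, where

$$
0<t=\frac{h_2}{h_4/2+5\rho-1}\le\frac2{5\rho}.
$$

Thus $0\le x_i^{k+1}\le x_i^k$, which implies (6), and all stepsizes equal $1$. It follows that $R=5\rho I$, that $K=\sqrt2$ is admissible, and that

$$
a_0=10\rho^2,\qquad a_1\ge0.992\,a_0,\qquad\lim_ka_k=10\rho^2\,\mathbf Ex_\infty^2>0.
$$

In (12) we have $\delta_c=\rho$, $\hat\kappa=2\rho-2.75$ and $L=5\rho+1$, so $\hat\delta>0.039$. For fixed $\mu$ and $b$, (11) gives $\hat G=O(\rho)$. Hence both (10a) and (10b) fail with the printed constants when $\rho$ is large.

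The draw $(\sqrt2,-\sqrt2,0,0)$ gives an exact oracle, with $a_{k+1}=(1-\frac1{5\rho})^2a_k$. For comparison, Theorem 1 with $\xi=\frac12$ gives $\kappa=2\rho-3>0$ and $\delta=\rho/(10\rho^2+4)$. This is asymptotically within a factor of $4$ of the true rate.

## VI. CONCLUSION

A shifted multiplier and an averaged Hessian reduce the analysis of ZoPro to one identity and one completed square. Combined with the Armijo condition, they give linear convergence to a neighborhood under hypotheses weaker than those of [1]. The printed one-step inequality and constants are false, and Theorem 1 replaces them. As in [1], the existence of Armijo stepsizes bounded away from zero remains a hypothesis.

## VII. APPENDIX

### A. Proof of Proposition 1

(i) Let $\phi=f(\mathbf x^k)-f(\mathbf x^{k+1})$. Strong convexity and the sum of (6) over $i$ give

$$
\tfrac m2\|\mathbf s^k\|^2\le-\phi-\langle\nabla f(\mathbf x^k),\mathbf s^k\rangle\le(1/c-1)\,\phi,
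$$

which is the first claim. The others follow by telescoping and from the standard inequalities $2m(f-\inf f)\le\|\nabla f\|^2\le2M(f-\inf f)$.

(ii) The $j$-th quotient in (3) differs from $\langle\nabla f_i(x),u_j\rangle$ by at most $\mu M\|u_j\|^2/2$. This gives $\|\mathbf e^k\|\le\varepsilon$. For Gaussian directions, the expected squared Frobenius norm of $S-I$ is $d(d+1)/b$, and $\mathbf E\|u_j\|^6=d(d+2)(d+4)$. By Minkowski's inequality,

$$
(\mathbf E\varepsilon^2)^{1/2}\le K\sqrt{\frac{d(d+1)}b}+\frac{\mu M}2\sqrt{Nd(d+2)(d+4)}\le\sqrt d\,G_1+G_2.\qquad\blacksquare
$$

### B. Proof of Theorem 1

By Proposition 1, all $\mathbf x^k$ lie in a fixed bounded sublevel set, so the expectations below are finite. Fix $k$ and write $x=\mathbf x^k-\mathbf x^*$, $s=\mathbf s^k$ and $e=\mathbf e^k$. Define the symmetric block diagonal matrices

$$
B=(A^k)^{-1}(\tilde H^k+D),\qquad F=B-R,\qquad C=\int_0^1\nabla^2f(\mathbf x^*+tx)\,dt.
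$$

Then $\nabla f(\mathbf x^k)-\nabla f(\mathbf x^*)=Cx$ and $\Lambda_m\preceq C\preceq\Lambda_M$. By (7) and (13), $\|B\|\le L$. Moreover,

$$
F_i=\frac1{\alpha_i^k}\Big(\tilde H_i^k-\frac{m_i+M_i}2I\Big)-\Big(1-\frac{\underline\alpha}{\alpha_i^k}\Big)R_i.
$$

Of the two endpoints in (7), the upper one is at least as far from $(m_i+M_i)/2$, because $m_i\frac{1-\theta}{2-\theta}\le M_i\frac{1-\theta}\theta$. Hence $\|F_i\|\le\|\Delta_i\|$.

**Shifting the multiplier.** Put $w=\mathbf v^k-\mathbf v^*+\rho W^{1/2}x$, which lies in $\operatorname{range}W$. By (2) and (5),

$$
\begin{gathered}
W^{1/2}w=-(Cx+Bs+e),\\
\mathbf v^k-\mathbf v^*=w-\rho W^{1/2}x,\qquad\mathbf v^{k+1}-\mathbf v^*=w+\rho W^{1/2}s.
\end{gathered}\tag{17}
$$

The first two relations give $\|\mathbf v^k-\mathbf v^*\|\le(M\|x\|+L\|s\|+\|e\|)/\sqrt{\lambda_W}+\rho\|x\|_W$. Therefore

$$
V_k\le\Big(\rho\|R\|+\frac{4M^2}{\lambda_W}\Big)\|x\|^2+4\rho^2\|x\|_W^2+\frac{4L^2\|s\|^2+4\|e\|^2}{\lambda_W}. \tag{18}
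$$

Expanding the squares in $V_k$ and $V_{k+1}$ with (17) gives

$$
\begin{aligned}
\frac{V_k-V_{k+1}}\rho&=-2\langle Rs+W^{1/2}w,\,x+s\rangle+\|s\|_{R-\rho W}^2+\rho\|x\|_W^2\\
&=2\langle Cx+Fs+e,\,x+s\rangle+\|s\|_{R-\rho W}^2+\rho\|x\|_W^2.
\end{aligned}\tag{19}
$$

This is the identity that also underlies [1] and [6, Eq. (24)].

**Completing the square.** Since $\|2\xi Cx+(C+F)s\|_{C^{-1}}^2\ge0$,

$$
\begin{aligned}
2\langle Cx+Fs,x+s\rangle&=2\|x\|_C^2+2\langle x,(C+F)s\rangle+2\|s\|_F^2\\
&\ge2(1-\xi)\|x\|_C^2-s^T\Big[\frac{C+FC^{-1}F}{2\xi}-\Big(2-\frac1\xi\Big)F\Big]s\\
&\ge2m_\xi\|x\|^2-\|s\|_T^2.
\end{aligned}
$$

The last step holds block by block, using $\|F_i\|\le\|\Delta_i\|$ and $0\le2-1/\xi\le1$. For the error term, we condition on $\mathbf x^k$ in $\langle e,x\rangle$. Then (8) and Young's inequality give

$$
2\,\mathbf E\langle e,x+s\rangle\ge-m_\xi\mathbf E\|x\|^2-\frac{\sigma_0^2}{m_\xi}-\rho\,\mathbf E\|s\|^2-\frac{\sigma^2}\rho.
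$$

Substituting both bounds into (19) yields

$$
a_k-a_{k+1}\ge\mathbf E\big[\rho m_\xi\|x\|^2+\rho^2\|x\|_W^2+\rho\kappa\|s\|^2\big]-\sigma^2-\frac{\rho\sigma_0^2}{m_\xi}.
$$

Now subtract $\delta$ times the expectation of (18). As $\delta\le\delta_0$, the two terms in $x$ keep nonnegative coefficients and may be dropped. What remains is (14), and the assertion for $\kappa>0$ follows at once. By Proposition 1, $\mathbf E\|\mathbf s^k\|^2\to0$, so iterating (14) gives (15).

**Absorbing the extra term.** Let

$$
\Phi_k=a_k+\frac\tau\nu\Big(\mathbf Ef(\mathbf x^k)-\lim_j\mathbf Ef(\mathbf x^j)\Big).
$$

By Proposition 1 the limit exists, $a_k\le\Phi_k$ and $\Phi_0\le a_0+\tau\Gamma$. Together with (14), the same proposition gives

$$
\Phi_{k+1}\le\Phi_k-\delta a_k+G. \tag{20}
$$

By convexity, $f(\mathbf x^k)-f(\mathbf x^j)\le K(\|\mathbf x^k-\mathbf x^*\|+\|\mathbf x^j-\mathbf x^*\|)$. Also, $\mathbf E\|\mathbf x^j-\mathbf x^*\|\le\sqrt{a_j/(\rho\lambda_{\min}(R))}$ for every $j$. Letting $j\to\infty$, and using (15) and $2r\sqrt{a_k}\le a_k+r^2$, we obtain

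$$
\Phi_k\le a_k+\ell(\sqrt{a_k}+r)\le\Big(1+\frac\ell{2r}\Big)(a_k+3r^2).
$$

That is, $\delta'\Phi_k\le\delta a_k+3G$. Hence (20) gives $\Phi_{k+1}\le(1-\delta')\Phi_k+4G$. Iterating this, and noting that $4G/\delta'=4r^2+2\ell r$, proves (16). $\blacksquare$

## REFERENCES

[1] C. Wang, Z. Ou and J. Lu, "A zeroth-order proximal algorithm for consensus optimization," arXiv:2406.09816, 2024.

[2] W. Shi, Q. Ling, G. Wu and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," arXiv:1404.6264, 2014.

[3] S. A. Alghunaim and A. H. Sayed, "Linear convergence of primal-dual gradient methods and their performance in distributed optimization," arXiv:1904.01196, 2019.

[4] A. Mokhtari, W. Shi, Q. Ling and A. Ribeiro, "A decentralized second-order method with exact linear convergence rate for consensus optimization," arXiv:1602.00596, 2016.

[5] X. Wu, Z. Qu and J. Lu, "A second-order proximal algorithm for consensus optimization," *IEEE Transactions on Automatic Control*, vol. 66, pp. 1864–1871, 2021.

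[6] C. Qiu, S. Zhu, Z. Ou and J. Lu, "A stochastic second-order proximal method for distributed optimization," arXiv:2211.10591, 2022.

[7] B. T. Polyak, *Introduction to Optimization*. Optimization Software, 1987.

[8] P. L. Combettes and B. C. Vũ, "Variable metric quasi-Fejér monotonicity," arXiv:1206.5705, 2012.

[9] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Foundations of Computational Mathematics*, vol. 17, pp. 527–566, 2017.
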